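# What Does PSD Imputation Impute? Least Fisher Information and the Law of the Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

PSD-Impute fits a positive semi-definite (PSD) kernel density to the marginals of incomplete data. When no row is complete, many joint laws share these marginals, and the imputed dependence is decided by the regularisers. We determine which law each regulariser chooses. When the trace penalty dominates, the estimator converges to the unique compatible density of least Fisher information. Among regular targets, it recovers exactly the squared ground states of Schrödinger operators whose potential is additive over the observed blocks. Under a Poincaré inequality, the joint squared Hellinger error is $O_P(N^{-2/(k+4)+\varepsilon})$, where $k$ is the largest block size. When the log-determinant barrier dominates, the estimator converges instead to a reverse information projection of the law of the anchor points. Independent components are recovered in the first regime and can be made dependent in the second. The second limit rests on a new total variation theorem for the Christoffel density of randomly centred Gaussians.

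## 1 Introduction

Merged surveys and split questionnaires often contain variables that are never recorded together. An imputer must still fill in both, and the completed table then displays an association that no observation supports or contradicts. To interpret the table, one needs to know which assumption produced it.

Basteri, Ciliberto and Rudi [BCR26] impute by maximising the masked likelihood over Gaussian PSD models, with a trace penalty and a log-determinant barrier. They prove that the trace-penalised estimator learns the observed marginals, and also the joint law if complete rows occur. Without complete rows, they leave open even the case of independent components.

We ask what the estimator converges to for a general target. A natural guess is the maximum entropy law, which for two overlapping files means conditional independence. In general neither regulariser selects this law, and the two disagree with each other.

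**Contributions.** (1) We prove that the trace penalty selects the compatible density of least Fisher information (Theorem 5.1). (2) We characterise the regular targets it recovers, with a joint rate that needs no complete rows and whose exponent is free of the ambient dimension (Theorem 5.2). (3) We show that the Christoffel density of random anchors converges to their law $\omega$ (Theorem 5.3), and deduce that the barrier minimises $\mathrm{KL}(\omega\|\cdot)$ (Theorem 5.4). (4) We answer the independence question in both regimes, and treat Gaussian and Markov targets (Corollary 5.5).

## 2 Related Work

*Nonparametric likelihood theory* for missing data usually starts from identifiability. The near-minimax joint rates of [CN26, ZHKN26] allow data missing at random, but need complete rows. Hoang et al. [H+26] dispense with complete rows by imposing a known causal graph. For finite state spaces, [SWX26] select a compatible law through a convex criterion chosen by the analyst. Conditional independence is the customary choice in statistical matching [DDS06].

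*Fisher information* as a likelihood penalty goes back to Good and Gaskins [GG71]. Its superadditivity [Car91] and its duality with ground state energies [CC09] are known. That a ground state is determined by the marginals on which its potential acts is the Hohenberg–Kohn principle [HK64]. Covariance models with zeros in $\Sigma^{-2}$, in place of Dempster's zeros in $\Sigma^{-1}$ [Dem72], belong to the framework of [Zwi23].

*Log-determinants* are classically linked to Burg entropy for Toeplitz matrices [PF13], and Bach [Bac22] studies small-width limits of kernel entropies. Our barrier argument follows the Berezin–Lieb method [Ber72, Lie73]. Its new ingredient is control of the span of densely packed random Gaussians, with no separation assumption.

The contribution here is to derive both selection principles from the finite-sample PSD estimator. We know of no earlier result identifying its limit in an unidentified design.

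## 3 Problem Formulation

**Notation.** We write $p_S$ for the marginal on $S\subseteq[d]$, $B_r=[-r,r]^d$ and $h^2(p,q)=\|\sqrt p-\sqrt q\|_2^2$. A quarter of the Fisher information is
$$J(p)=\|\nabla\sqrt p\|_2^2,$$
with $J(p)=\infty$ unless $p$ is a density with $\sqrt p\in W_2^1(\mathbb R^d)$. Constants $c,C$ never depend on $N$ or on the tuning parameters.

**Missing-data mechanism.** We observe $N$ independent copies $(x_{i,S_i},S_i)$ of $(X_S,S)$, where $X\sim p^\star$ and $S\sim\mu$ are independent. The *masks* are the sets with $\mu(S)>0$. They are nonempty, cover $[d]$, and have maximal size $k$. Throughout, we assume:

(i) The density $p^\star$ is continuous and positive, with $J(p^\star)<\infty$, all moments finite, and bounded marginals on the masks.

**Identifiability.** The observed law determines only the set $\mathcal C$ of probability measures $q$ with $q_S=p_S^\star$ for every mask. This set is convex and weakly compact, and its members have all moments finite. We measure the fit of the marginals by
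$$\mathcal H^2(p)=\sum_S\mu(S)\,h^2(p_S,p^\star_S).$$
The masks are *decomposable* if the maximal ones can be ordered so that each meets the union of its predecessors inside a single predecessor. Two files always have this property.

**Lemma 3.1.**

(a) $J$ has a unique minimiser $p^\circ$ on $\mathcal C$.

(b) Let $\omega$ be a positive density with $\mathrm{KL}(\omega\|p^\star)<\infty$. The set $\mathcal M$ of minimisers of $\mathrm{KL}(\omega\|\cdot)$ on $\mathcal C$ is nonempty and compact. Its members have the same absolutely continuous part. For decomposable masks, $\mathcal M$ consists of one density.

The proof is in Appendix B.

## 4 Algorithm

**PSD kernel density model.** For distinct anchors $w_1,\dots,w_\ell$ and precision $\eta=1/(4t)$, put
$$\phi_j(x)=e^{-|x-w_j|^2/(4t)},\qquad K_{ij}=\phi_i(w_j),\qquad H=\int_{\mathbb R^d}\phi\phi^\top .$$
The model [MBR20, RC21] consists of the densities $p_Q=\phi^\top Q\phi$ with $Q\succeq0$ and $\operatorname{tr}(QH)=1$. We normalise over $\mathbb R^d$, as the implementation in [BCR26, Section 6] does.

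**Regularised maximum likelihood.** The estimator is $\hat p=p_{\hat Q}$, where $\hat Q$ is any minimiser over the model of
$$-\frac1N\sum_{i=1}^N\log\big(p_{Q,S_i}(x_{i,S_i})+\alpha\big)+\lambda\operatorname{tr}(QK)-\beta\log\det Q. \tag{P}$$
Here $\lambda,\beta\ge0$, and we take $\alpha=N^{-3}$. This is PSD-Convex, the fixed-anchor form of PSD-Impute.

A row with mask $S$, completed by a conditional draw from $\hat p$, has a law at $L^1$ distance $\|\hat p_S-p_S^\star\|_1$ from $\hat p$. The limits below are therefore also the limits of the imputed data.

**The two regularisers.** Their effective weights are
$$\gamma=\lambda t(4\pi t)^{-d/2},\qquad\theta=\beta\ell .$$
Define
$$R(Q)=(4\pi t)^{d/2}\operatorname{tr}(QK),\qquad \mathcal B(Q)=-\frac1\ell\log\det(\ell QH).$$
Up to a constant, the penalty in (P) equals $\gamma(R-1)/t+\theta\mathcal B$. We call
$$\kappa(x)=\frac1\ell\,\phi(x)^\top H^{-1}\phi(x)$$
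the *Christoffel density* of the anchors.

**Lemma 4.1.** For every feasible $Q$,
$$\frac{R(Q)-1}{t}\ge J(p_Q),\qquad \mathcal B(Q)\ge\mathrm{KL}(\kappa\|p_Q).$$

*Proof.* Let $\mathcal F$ be the unitary Fourier transform and $\|f\|_t^2=\int|\mathcal Ff|^2e^{t|\xi|^2}d\xi$. Gaussian integration gives $\langle f,\phi_j\rangle_t=(4\pi t)^{d/2}f(w_j)$. Write $Q=\sum c_jc_j^\top$ and $f_j=c_j^\top\phi$. Then $p_Q=\sum f_j^2$ and $R(Q)=\sum\|f_j\|_t^2$. Hence
$$R(Q)-1\ge t\sum_j\|\nabla f_j\|_2^2\ge tJ(p_Q).$$
The last step is the Hoffmann-Ostenhof inequality, which is Cauchy–Schwarz applied to $\nabla p_Q=2\sum f_j\nabla f_j$.

Next put $e=H^{-1/2}\phi$, $v=e/|e|$ and $\rho=H^{1/2}QH^{1/2}$. We may assume $\rho\succ0$. Jensen's inequality gives
$$\log(p_Q/\kappa)=\log(v^\top\ell\rho\,v)\ge v^\top\log(\ell\rho)\,v.$$
Integrate against $\kappa$, using $\int\kappa\,vv^\top=I/\ell$. ∎

## 5 Theoretical Guarantees

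**Proof roadmap.** Lemma 4.1 bounds each penalty below by a functional of the density. In each regime we construct a candidate that nearly attains the minimum of this functional, and whose likelihood error is negligible against the penalty weight. Compactness then identifies the limit. The theorems are proved in Appendix A.

### 5.1 Setup

**Assumptions.** In addition to (i), we use the following.

(ii) The anchors are i.i.d., independent of the data, with a $C^1$ density $\omega$ satisfying $\omega+|\nabla\omega|\le C(1+|x|)^{-d-1}$.

(iii) The function $\log\omega$ is Lipschitz, and $\omega\ge c(1+|x|)^{-b}$ for some $b>0$.

(iv) For a fixed $a>0$, we have $N^{-1}\le t\le1$ and $\ell\ge N^at^{-d/2}$.

Products of Student densities with at least $d$ degrees of freedom satisfy (ii) and (iii). The trace and barrier regimes are
$$t\log N\le\gamma\to0,\qquad \gamma\ge N^{a-1}t^{-k/2},\qquad\theta=o(\gamma), \tag{T}$$
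$$\ell\le N^{-a}\min(t^{-d},\sqrt N),\qquad\lambda\operatorname{tr}(H^{-1}K)\le1,\qquad N^{-c_0}\le\theta\to0. \tag{B}$$
Here $c_0=a/(8d(d+b+4))$, with $b=0$ when (iii) is not assumed.

Regime (T) allows $\beta=0$, and (B) allows $\lambda=0$. Both allow $t=N^{-1/(2d)}$ and $\ell=\lceil N^{3/8}\rceil$ with $a=1/10$. They can thus be compared on the same data, anchors and bandwidth.

### 5.2 The trace penalty

**Theorem 5.1 (Least Fisher information).** Under (i)–(iv) and (T), $\sqrt{\hat p}\to\sqrt{p^\circ}$ in $W_2^1(\mathbb R^d)$, in probability.

The limit depends neither on the anchor law nor on the frequencies of the masks. The next result says when it equals the target.

**Theorem 5.2 (Recovery without complete rows).** Assume (i). Suppose that $\psi=\sqrt{p^\star}$ is smooth and that $V=\Delta\psi/\psi$ grows at most polynomially.

(a) We have $p^\circ=p^\star$ if and only if $V(x)=\sum_{S:\mu(S)>0}V_S(x_S)$ for some functions $V_S$.

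(b) Suppose this holds, and that $p^\star$ satisfies a Poincaré inequality $\operatorname{Var}_{p^\star}(f)\le C\int p^\star|\nabla f|^2$. Assume (ii)–(iv), and take $t=N^{-2/(k+4)}$, $\gamma=t\log N$ and $\theta\le t^2$. Then, for every $\varepsilon>0$,
$$h^2(\hat p,p^\star)=O_P\big(N^{-2/(k+4)+\varepsilon}\big).$$
The same bound holds for $\mathrm{KL}(p^\star\|(1-N^{-1})\hat p+N^{-1}u)$, for any fixed density $u$ with $p^\star/u$ bounded.

For comparison, the joint KL rate $N^{-s/(6s+2d)}$ of [BCR26] needs complete rows and has exponent below $1/6$. Under our structural hypotheses, the exponent exceeds $1/6$ whenever $k\le7$, for every $d$.

### 5.3 The barrier

**Theorem 5.3 (Christoffel density of random anchors).** Under (ii), for all $\ell\ge1$ and $0<t\le1$,
$$\mathbb E\|\kappa-\omega\|_1\le C\Big[(\ell t^{d/2})^{-1/(2d+2)}+(t\ell^{1/d})^{1/4}\Big].$$

The bound vanishes when $t^{-d/2}\ll\ell\ll t^{-d}$, although the number of anchors per bandwidth cell diverges there.

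**Theorem 5.4 (Projection of the anchor law).** Assume (i), (ii), (iv) and (B). The following limits hold in probability.

(a) If $\omega\in\mathcal C$, then $\|\hat p-\omega\|_1\to0$.

(b) If (iii) holds and $\mathrm{KL}(\omega\|p^\star)<\infty$, the Prokhorov distance from $\hat p$ to $\mathcal M$ tends to zero. If $\mathcal M$ contains a density $p^\omega$, as it does for decomposable masks, then $\|\hat p-p^\omega\|_1\to0$.

Part (a) bears on the practice of drawing anchors from a preliminary imputation. In regime (B), independent anchors with the right marginals pass their whole dependence structure to the output, whether or not it is correct.

### 5.4 Consequences

**Corollary 5.5.**

(a) *Independent targets.* If $p^\star$ is a product, then $p^\circ=p^\star$ for every family of masks. Suppose also that $\omega$ is a product and $\mu([d])=0$. Under the hypotheses of Theorem 5.4(b), with probability tending to one, $\hat p$ stays at least a fixed positive $L^1$ distance from all product densities.

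(b) *Gaussian targets.* If $p^\star=\mathcal N(m,\Sigma^\star)$, then $p^\circ=\mathcal N(m,\Sigma)$. Here $\Sigma$ is the unique positive definite matrix that agrees with $\Sigma^\star$ on every mask and has $(\Sigma^{-2})_{ij}=0$ whenever $i,j$ are never observed together.

(c) *Markov targets.* Let the masks be $\{1,2\}$ and $\{2,3\}$. Let $p^\star$ be as in Theorem 5.2, with $X_1\perp X_3\mid X_2$. Then $p^\circ=p^\star$ if and only if
$$(\partial_1\partial_2\log p^\star)(\partial_2\partial_3\log p^\star)\equiv0 .$$

*Proof.* (a) Superadditivity [Car91] gives $J(q)\ge\sum_jJ(q_j)=J(p^\star)$ on $\mathcal C$.

For the second claim, no ratio $\omega_j/p_j^\star$ is constant, because (iii) gives $\omega_j$ an infinite moment. Choose $u_j\in C_c(\mathbb R)$ with $\int u_j=0$ and $\int u_j\omega_j/p^\star_j=1$. For small $|s|$ we have $p^\star+s\prod_ju_j\in\mathcal C$, and $\mathrm{KL}(\omega\|\cdot)$ has derivative $-1$ along this path at $s=0$. So $p^\star$, the only product measure in $\mathcal C$, is not in $\mathcal M$. The compact set $\mathcal M$ is therefore at positive Prokhorov distance from the closed set of product measures.

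(b) The Cramér–Rao bound gives $4J(q)\ge\operatorname{tr}\operatorname{Cov}(q)^{-1}$, with equality for Gaussians. On the bounded set of positive definite completions, $\operatorname{tr}\Sigma^{-1}$ is strictly convex and diverges at the boundary. Its gradient is $-\Sigma^{-2}$.

(c) With $L=\log p^\star$, we have $V=\frac12\Delta L+\frac14|\nabla L|^2$ and $\partial_1\partial_3L=0$. Hence $\partial_1\partial_3V=\frac12(\partial_1\partial_2L)(\partial_2\partial_3L)$. Apply Theorem 5.2(a). ∎

For example, take the masks in (c) and a Gaussian chain with unit variances and neighbouring correlations $\varrho$. With $z=\Sigma_{13}$,
$$\operatorname{tr}\Sigma^{-1}=1+\frac1{1-z}+\frac{1+2\varrho^2}{1+z-2\varrho^2}.$$
Minimising in $z$ gives the limiting imputed partial correlation
$$\operatorname{Corr}_{p^\circ}(X_1,X_3\mid X_2)=\frac{\sqrt{1+2\varrho^2}-1}{\sqrt{1+2\varrho^2}+1}.$$
The true value is zero. The imputed one is positive for every $\varrho\ne0$, and tends to $2-\sqrt3$ as $|\varrho|\to1$.

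## 6 Discussion

**Limitations and future directions.** First, we analyse the model on $\mathbb R^d$ under the schedules (T) and (B). The theory in [BCR26] uses a cube and a different schedule. Second, the anchors are independent of the fitting sample and are not optimised. Third, (B) can force $\lambda$ to be very small, and we do not describe the intermediate regimes. Fourth, we do not claim that the rate in Theorem 5.2 is optimal, and its constants depend on $d$.

## 7 Conclusion

Without complete rows, each regulariser of PSD-Impute acts as an identifying assumption. The trace penalty selects the least Fisher information, and the barrier selects the compatible law closest to the anchors in reverse KL divergence. Both effects persist as the effective weights tend to zero.

## Appendix A. Theoretical Guarantees

Up to a term independent of $Q$, the likelihood part of (P) is $\hat L(p_Q)$, where
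$$\hat L(p)=\frac1N\sum_{i=1}^N\log\frac{p^\star_{S_i}(x_{i,S_i})}{p_{S_i}(x_{i,S_i})+\alpha}.$$
Let $E=\operatorname{span}(\phi_1,\dots,\phi_\ell)$. We use Lemmas B.1 and B.2 and the following compactness facts.

If $\mathcal H(p_n)\to0$, then $(p_n)$ is tight, because the masks cover $[d]$, and its weak limit points lie in $\mathcal C$. If $J(p_n)$ is also bounded, tightness and Rellich's theorem give a subsequence of $\sqrt{p_n}$ that converges in $L^2$ and weakly in $W^1_2$. Limits in probability are handled by passing to almost surely convergent subsequences.

### A.1 Proof of Theorem 5.1

Fix $q\in\mathcal C$ with $J(q)<\infty$, and put $\psi=\sqrt q$ and $D(t)=\|e^{t\Delta}\psi-\psi\|_2^2$. Plancherel's theorem and dominated convergence give $D(t)=o(t)$. If $\psi\in W^2_2$, then $D(t)=O(t^2)$. We prove that, for every $\varepsilon>0$,
$$\mathcal H^2(\hat p)+\gamma J(\hat p)\le\gamma J(q)+O_P\big(\gamma t+D(t)\log N+\theta+N^{\varepsilon-1}t^{-k/2}\big). \tag{1}$$

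**Step 1. Removing the barrier.** Let $F$ be the objective (P) without its last term. For $\beta>0$, convexity and first-order optimality give, for every feasible $Q$,
$$F(Q)-F(\hat Q)\ge\beta\operatorname{tr}\big(\hat Q^{-1}(Q-\hat Q)\big)\ge-\theta. \tag{2}$$
The resulting bound $F(\hat Q)\le F(Q)+\theta$ also holds for $\beta=0$.

**Step 2. An a priori bound.** A single normalised anchor has $R=2^{d/2}$. By (9) below, $\hat p_S\le Ct^{-k/2}R(\hat Q)$. So (2) yields
$$(\gamma/t)\big(R(\hat Q)-2^{d/2}\big)\le C\log N+\log R(\hat Q).$$
Since $\gamma/t\ge\log N$, we get $R(\hat Q)\le C$. Lemma B.1(b) then gives, with probability tending to one,
$$\hat L(\hat p)\ge\mathcal H^2(\hat p)-N^{\varepsilon-1}t^{-k/2}.$$

**Step 3. A good candidate.** The function $f_0=e^{t\Delta}\psi$ satisfies $1-2tJ(q)\le\|f_0\|_2^2\le1$ and
$$\|f_0\|_t^2-\|f_0\|_2^2=\int|\mathcal F\psi|^2e^{-t|\xi|^2}(1-e^{-t|\xi|^2})\le tJ(q).$$
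Let $f$ be its projection onto $E$ for the norm $\|\cdot\|_t$. By Lemma B.2, $\|f-f_0\|_t\le N^{-2}\le t^2$ with probability tending to one. On this event, the rank-one model $p_{\bar Q}=f^2/\|f\|_2^2$ satisfies
$$\frac{R(\bar Q)-1}{t}\le J(q)+Ct,\qquad\mathcal H^2(p_{\bar Q})\le4\|f-\psi\|_2^2\le8D(t)+8N^{-4}.$$
By Lemma B.1(a), $\hat L(p_{\bar Q})\le O_P(D(t)\log N+1/N)$. Insert $\bar Q$ in (2) and apply Lemma 4.1 to obtain (1).

**Step 4. The limit.** Take $q=p^\circ$ and $\varepsilon<a$. Under (T), the error in (1) is $o_P(\gamma)$. Thus $\mathcal H(\hat p)\to0$ and $J(\hat p)\le J(p^\circ)+o_P(1)$. By compactness, lower semicontinuity and Lemma 3.1(a), every limit point of $\sqrt{\hat p}$ is $\sqrt{p^\circ}$. The norms of the gradients converge too, so the convergence in $W_2^1$ is strong. ∎

### A.2 Proof of Theorem 5.2

**Step 1. Necessity.** For $T\subseteq[d]$, put $\partial_T=\prod_{j\in T}\partial_j$ and
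$$V^T(x_T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}V(x_U,0).$$
Then $V=\sum_TV^T$, and $V^T$ is the iterated integral of $\partial_TV(\cdot,0)$ from $0$ to $x_T$. So $V$ is additive over the masks exactly when $\partial_TV=0$ for every $T$ contained in no mask. In that case the $V_S$ can be chosen smooth and of polynomial growth.

For such a $T$ and any $\zeta\in C_c^\infty$, we have $p^\star+s\,\partial_T\zeta\in\mathcal C$ when $|s|$ is small. The derivative of $J$ at $s=0$ is $-\int V\partial_T\zeta$. Hence $p^\circ=p^\star$ forces $\partial_TV=0$.

**Step 2. Sufficiency.** Since $\Delta\psi=V\psi\in L^2$, we have $\psi\in W^2_2$ and $\int Vp^\star=-J(p^\star)$. For compactly supported $f\in W_2^1$, integration by parts gives
$$\|\nabla f\|_2^2+\int Vf^2=\int p^\star|\nabla(f/\psi)|^2 .$$
For $r\ge1$, choose smooth $\chi,\bar\chi$ with gradients bounded by $C$ and $\chi^2+\bar\chi^2=1$, where $0\le\chi\le1$, $\chi=1$ on $B_r$ and $\chi=0$ off $B_{2r}$. For a density $p$ with finite $J$, expanding the squares gives
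$$J(p)=\|\nabla(\chi\sqrt p)\|_2^2+\|\nabla(\bar\chi\sqrt p)\|_2^2-\int(|\nabla\chi|^2+|\nabla\bar\chi|^2)p .$$
With $f=\chi\sqrt p$ and $\tau=\int_{B_r^c}p$, it follows that
$$\int p^\star|\nabla(f/\psi)|^2\le J(p)+\int V\chi^2p+C\tau. \tag{3}$$
If $V$ is additive and $p\in\mathcal C$, let $r\to\infty$ to get $J(p)\ge-\int Vp=-\int Vp^\star=J(p^\star)$. This proves (a).

**Step 3. The rate.** Take $p=\hat p$, $\mathcal H=\mathcal H(\hat p)$ and $r=N^{\varepsilon'}$ with $\varepsilon'>0$ small. Each coordinate lies in a mask and $p^\star$ has all moments, so $\tau\le C(\mathcal H^2+1/N)$.

By the Poincaré inequality, the left side of (3) is at least $c\operatorname{dist}_{L^2}(f,\mathbb R\psi)^2$. Moreover, $\|f-\sqrt{\hat p}\|_2^2\le\tau$ and
$$\operatorname{dist}_{L^2}(\sqrt{\hat p},\mathbb R\psi)^2=1-\langle\sqrt{\hat p},\psi\rangle^2\ge\tfrac12h^2(\hat p,p^\star).$$

Let $\tilde V=\sum_SV_S\mathbf 1_{[-2r,2r]^S}$, which equals $V$ on $B_{2r}$. Its summands are bounded by some $\Lambda$ with $1\le\Lambda\le Cr^C$. Thus
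$$\int V\chi^2\hat p\le\int\tilde V\hat p+C\Lambda\tau,\qquad \int\tilde Vp^\star=-J(p^\star)+O(1/N).$$
Write $\hat p_S-p^\star_S=2u_S\sqrt{p^\star_S}+u_S^2$, where $u_S=\sqrt{\hat p_S}-\sqrt{p_S^\star}$. As $V_S\in L^2(p^\star_S)$, Cauchy–Schwarz gives $\int\tilde V(\hat p-p^\star)\le C\mathcal H+C\Lambda\mathcal H^2$. Altogether,
$$c\,h^2(\hat p,p^\star)\le J(\hat p)-J(p^\star)+C\mathcal H+C\Lambda(\mathcal H^2+1/N).$$

The chosen parameters satisfy (T), after decreasing $a$ if necessary, and $t^{-k/2}/N=t^2$. So (1) with $q=p^\star$ gives
$$J(\hat p)-J(p^\star)\le-\mathcal H^2/\gamma+O_P(N^\varepsilon t).$$
For small $\varepsilon'$ we have $C\Lambda\le1/(2\gamma)$ and $\Lambda/N\le t$. Since $C\mathcal H-\mathcal H^2/(2\gamma)\le C^2\gamma/2$, the Hellinger rate follows. The KL rate follows from (8) and the convexity of $h^2$. ∎

### A.3 Proof of Theorem 5.3

We may assume $\ell t^{d/2}\ge1$ and $t\ell^{1/d}\le1$. Let $e_1,\dots,e_\ell$ be the Gram–Schmidt orthonormalisation of $\phi_1,\dots,\phi_\ell$ in $L^2$. Let $P$ be the orthogonal projection onto $E$. Its kernel is $P(x,y)=\sum e_j(x)e_j(y)$, and $\kappa(x)=P(x,x)/\ell$.

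**Step 1. Exact identities.** Fix one coordinate and suppress its index. The identity $(x+2t\partial)\phi_j=w_j\phi_j$ shows that $x+2t\partial$ preserves $E$. Put
$$X_{ij}=\langle e_i,xe_j\rangle,\qquad Y_{ij}=2t\langle e_i,\partial e_j\rangle,\qquad r_j=(1-P)xe_j=-2t(1-P)\partial e_j .$$
Here $X$ is symmetric, $Y$ is antisymmetric, and $X+Y$ is upper triangular with diagonal $(w_j)$.

Integration by parts gives $\langle xe_j,2t\partial e_j\rangle=-t$. Sum over $j$ and use $\sum_{i,j}X_{ij}Y_{ij}=0$ to obtain
$$\sum_j\|r_j\|_2^2=t\ell .$$
Antisymmetry also gives $t\ell\,\partial\kappa=2t\sum e_j\partial e_j=-\sum e_jr_j$, so $\|\partial\kappa\|_1\le t^{-1/2}$. Next,
$$\iint(x-y)^2P(x,y)^2=2\sum_j\|xe_j\|_2^2-2\sum_{i,j}X_{ij}^2=2t\ell.$$
Finally, triangularity gives $|X_{ij}-w_j\delta_{ij}|=|Y_{ij}|$ for all $i,j$. Hence $\|(x-w_j)e_j\|_2=2t\|\partial e_j\|_2$.

Now sum over the coordinates. Couple $\kappa$ with $\omega_\ell=\ell^{-1}\sum\delta_{w_j}$ by sending the mass $e_j^2/\ell$ to $w_j$. Writing $\mathsf W_2$ for the Wasserstein distance, we obtain, for any distinct anchors,
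$$\|\nabla\kappa\|_1\le\frac d{\sqrt t},\qquad\frac1\ell\iint|x-y|^2P(x,y)^2=2dt,\qquad \mathsf W_2^2(\kappa,\omega_\ell)\le\frac{4t^2}\ell\sum_j\|\nabla e_j\|_2^2. \tag{4}$$

**Step 2. Reduction to a determinant.** Let $g_s$ be the kernel of $e^{s\Delta}$ and $M(s)_{ij}=g_s(w_i-w_j)$. The functions $g_t(\cdot-w_j)$ have Gram matrix $M(2t)$, and their gradients have Gram matrix $-M'(2t)$. So
$$\sum_j\|\nabla e_j\|_2^2=-(\log\det M)'(2t).$$
Andréief's identity gives
$$\det M(s)=\frac{(2\pi)^{-d\ell}}{\ell!}\int\big|\det(e^{\mathrm i\xi_i\cdot w_j})_{ij}\big|^2e^{-s\sum_i|\xi_i|^2}\,d\xi_1\cdots d\xi_\ell .$$
Thus $\log\det M$ is convex. Let $G_{ij}=e^{-|w_i-w_j|^2/(8t)}$. Convexity and Hadamard's inequality for $M(t)$ yield
$$t\sum_j\|\nabla e_j\|_2^2\le\log\frac{\det M(t)}{\det M(2t)}\le\frac{d\ell}2\log2-\log\det G. \tag{5}$$

**Step 3. Bounding the determinant.** The matrix $G$ is the Gram matrix of $\varphi_j=\phi_j/\|\phi_j\|_2$. So $\det G=\prod d_j^2$, where $d_j$ is the distance from $\varphi_j$ to the span of its predecessors.

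Let $n=\lceil\ell^{1/d}\rceil$. By counting dimensions, there is a trigonometric polynomial
$$T(y)=\sum_{m\in\{0,\dots,n\}^d}c_me^{\mathrm im\cdot y},\qquad\sum_m|c_m|=1,$$
that vanishes at $w_1,\dots,w_{j-1}$ and depends only on those points. Put
$$v(x)=\varphi_j(x)\sum_mc_me^{2t|m|^2}e^{\mathrm im\cdot(2x-w_j)}.$$
The product $\varphi_i\varphi_j$ is $G_{ij}$ times the density of $\mathcal N((w_i+w_j)/2,tI)$, so $\int v\varphi_i=G_{ij}T(w_i)$. Since $\|v\|_2\le e^{2dtn^2}$, we get
$$d_j\ge|T(w_j)|e^{-2dtn^2}.$$

Mahler's inequality [Mah62] states that $\sum|c_m|$ is at most $2^{nd}$ times the geometric mean of $|T|$ on the torus. The nonnegative function $-\log|T|$ therefore has torus average at most $nd\log2$. By (ii), $w_j$ modulo $2\pi$ has a bounded density. Hence $\mathbb E\log(1/d_j)\le C(n+tn^2)\le Cn$. With (4) and (5),
$$\mathbb E\,\mathsf W_2^2(\kappa,\omega_\ell)\le Ct\ell^{1/d}. \tag{6}$$

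**Step 4. The mean.** Deleting an anchor subtracts a rank-one projection from $P$. Replacing one anchor therefore changes $\kappa$ by at most $2/\ell$ in $L^1$.

Let $\bar\kappa=\mathbb E\kappa$. Translating all the anchors translates $\kappa$. A maximal coupling of $\omega$ with its translate thus gives
$$\|\bar\kappa(\cdot-z)-\bar\kappa\|_1\le\|\omega(\cdot-z)-\omega\|_1\le C|z|.$$
As $\mathbb E\omega_\ell=\omega$, averaging the couplings in (6) gives $\mathsf W_1(\bar\kappa,\omega)\le C(t\ell^{1/d})^{1/2}$. Mollify both densities at scale $s$ to obtain
$$\|\bar\kappa-\omega\|_1\le Cs+C\,\mathsf W_1(\bar\kappa,\omega)/s.$$
The choice $s=(t\ell^{1/d})^{1/4}$ gives the second term of the theorem.

**Step 5. Fluctuations.** Let $r=(\ell t^{d/2})^{1/(2d+2)}$, and tile $B_r$ by cubes $A$ of side comparable to $\sqrt t/r$. By (4), replacing $\kappa$ or $\bar\kappa$ by its cube averages costs at most $C/r$ in $L^1(B_r)$. The Efron–Stein inequality and the replacement bound give
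$$\sum_A\operatorname{Var}\Big(\int_A\kappa\Big)\le\frac\ell2\Big(\frac2\ell\Big)^2=\frac2\ell.$$
There are at most $Cr^{2d}t^{-d/2}$ cubes. By Cauchy–Schwarz,
$$\mathbb E\|\kappa-\bar\kappa\|_{L^1(B_r)}\le C/r+Cr^d(\ell t^{d/2})^{-1/2}\le C/r.$$
To conclude, use $\|\kappa-\omega\|_1=2\int(\omega-\kappa)_+$ and $\int_{B_r^c}\omega\le C/r$. ∎

### A.4 Proof of Theorem 5.4

Put $\Gamma=\|\kappa-\omega\|_1+\sqrt t$. By Theorem 5.3, (iv) and (B), $\mathbb E\Gamma\le CN^{-a/(4d)}$. Optimality, Lemma 4.1 and Lemma B.1(c) give, with probability tending to one and for every feasible $\bar Q$,
$$\mathcal H^2(\hat p)+\theta\,\mathrm{KL}(\kappa\|\hat p)\le\hat L(p_{\bar Q})+\lambda\operatorname{tr}(\bar QK)+\theta\mathcal B(\bar Q)+CN^{-2a}\log N. \tag{7}$$

**Step 1. Part (a).** Take $\bar Q=H^{-1}/\ell$. Then $p_{\bar Q}=\kappa$, $\mathcal B(\bar Q)=0$ and $\lambda\operatorname{tr}(\bar QK)\le1/\ell$. Also $\mathcal H^2(\kappa)\le\Gamma$, because $\omega\in\mathcal C$. By Lemma B.1(a), the right side of (7) is at most $o_P(\theta)$. Pinsker's inequality proves (a).

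**Step 2. A regular density ratio.** For (b), take $q\in\mathcal M$ and set
$$m=\mathrm{KL}(\omega\|q),\qquad\delta=N^{-2c_0},\qquad M=\delta^{-(d+b+1)}.$$
By Markov's inequality, $M\Gamma\le\delta^2$ with probability tending to one. We work on this event.

Let $q_\delta$ and $\omega_\delta$ be the convolutions of $q$ and $\omega$ with the density proportional to $e^{-|x|/\delta}$. Their logarithms are $\delta^{-1}$-Lipschitz, and $q_\delta\le C\delta^{-d}$. By (iii), $\omega_\delta/\omega=1+O(\delta)$ uniformly. The function
$$g=\min\{M,\max\{\delta,q_\delta/\omega_\delta\}\}$$
is $(2M/\delta)$-Lipschitz.

For small $\delta$, the upper truncation is inactive on $\{|x|\le1/\delta\}$, and $q_\delta$ has mass $O(\delta)$ outside this ball. Hence $\|g\omega_\delta-q_\delta\|_1\le C\delta$, and so $\|g\kappa-q_\delta\|_1\le C\delta$.

By data processing and $\log_+u\le u$,
$$-\int\omega_\delta\log g\le\mathrm{KL}(\omega_\delta\|q_\delta)+\int\omega_\delta\log_+\frac{q_\delta}{M\omega_\delta}\le m+\frac1M .$$
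Since $|\log g|\le\log M$, it follows that $-\int\kappa\log g\le m+C\delta\log N$.

**Step 3. A good candidate.** With $e=H^{-1/2}\phi$, define
$$Z=\int g\kappa=1+O(\delta),\qquad A=\int g\,ee^\top,\qquad\bar Q=\frac{H^{-1/2}AH^{-1/2}}{\ell Z}.$$
This matrix is feasible. As $A\preceq MI$, we have $\lambda\operatorname{tr}(\bar QK)\le2M/\ell\le C\delta$.

The eigenvalues of $A$ are $\int g\tilde e_j^2$ for some orthonormal basis $(\tilde e_j)$ of $E$. Jensen's inequality gives $\ell^{-1}\log\det A\ge\int\kappa\log g$. Therefore
$$\mathcal B(\bar Q)\le m+C\delta\log N.$$

Moreover, $Zp_{\bar Q}(x)=\ell^{-1}\int P(x,y)^2g(y)\,dy$ and $\ell^{-1}\int P(x,y)^2dy=\kappa(x)$. By (4) and Cauchy–Schwarz,
$$\|Zp_{\bar Q}-g\kappa\|_1\le(2M/\delta)\sqrt{2dt}\le C\delta.$$
On each mask, $q_\delta$ has the same marginal as the corresponding convolution of $p^\star$. Since $\|\nabla p^\star\|_1\le2J(p^\star)^{1/2}$, this marginal is within $C\delta$ of $p^\star_S$ in $L^1$. Thus $\mathcal H^2(p_{\bar Q})\le C\delta$.

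**Step 4. Weak convergence.** We have $\delta\log N=o(\theta)$. So (7) and Lemma B.1(a) give
$$\mathcal H(\hat p)=o_P(1),\qquad\mathrm{KL}(\kappa\|\hat p)\le m+o_P(1).$$
Since $\kappa\to\omega$ and KL is jointly weakly lower semicontinuous, every limit point of $\hat p$ lies in $\mathcal M$.

**Step 5. Strong convergence.** If $\mathcal M$ contains a density $p^\omega$, then $\mathcal M=\{p^\omega\}$ by Lemma 3.1(b). For densities $f,p$ and $v$ with $\log v\in C_b$, the inequality $\log u\ge2(1-u^{-1/2})$ gives
$$\|\sqrt f-\sqrt{vp}\|_2^2\le\mathrm{KL}(f\|p)-\Big(\int f\log v+1-\int vp\Big).$$
The variational formula for KL states that the right side has infimum zero over $v$. Given $\varepsilon>0$, fix $v$ making it at most $\varepsilon$ for $(f,p)=(\omega,p^\omega)$. By Step 4, it is at most $\varepsilon+o_P(1)$ for $(f,p)=(\kappa,\hat p)$.

Both $\sqrt{vp^\omega/\omega}$ and $\sqrt{v\hat p/\omega}$ are therefore within $\sqrt\varepsilon+o_P(1)$ of $1$ in $L^2(\omega)$. As $\varepsilon$ is arbitrary, $\hat p/p^\omega\to1$ in $\omega$-measure. Since $\omega>0$, Scheffé's lemma completes the proof. ∎

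## Appendix B. Extra Lemmas

*Proof of Lemma 3.1.* (a) Existence follows from the compactness facts of Appendix A. For densities $q_0,q_1$ with finite $J$, let $s_i=\nabla q_i/q_i$, set to zero where $q_i=0$. With $q_u=(1-u)q_0+uq_1$ and $0<u<1$, expansion gives
$$(1-u)J(q_0)+uJ(q_1)-J(q_u)=\frac{u(1-u)}4\int\frac{q_0q_1}{q_u}|s_0-s_1|^2 .$$

Let $q_0$ be a minimiser and $q_1=p^\star$, so that the left side is at most $uJ(p^\star)$. The function $v_u=\log(q_u/p^\star)$ has gradient $(1-u)q_0(s_0-s_1)/q_u$. Since $(1-u)q_0\le q_u$, we get
$$\int p^\star|\nabla v_u|^2\le4J(p^\star).$$
Fix a ball of positive $q_0$-mass. The density $p^\star$ is bounded below there, so $v_u$ minus its mean is bounded in $W^1_2$ of the ball. The means stay bounded as $u\downarrow0$, because $v_u$ has a finite limit on $\{q_0>0\}$. Hence $q_0>0$ almost everywhere and $\log q_0\in W^1_{2,\mathrm{loc}}$.

For two minimisers, the identity now gives $\nabla\log(q_0/q_1)=0$. They are therefore equal.

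(b) Existence and compactness follow from lower semicontinuity. The divergence equals $\int\omega\log(\omega/q^{\rm ac})$, which is strictly convex in the absolutely continuous part $q^{\rm ac}$.

The singular part of any $q\in\mathcal C$ has absolutely continuous marginals on the masks. For decomposable masks, multiplying their conditional densities in the given order produces an absolutely continuous measure with the same marginals. Substituting it for a nonzero singular part strictly decreases the divergence. ∎

The next lemma uses the bracketing method of [WS95].

**Lemma B.1.** Assume (i) and $N^{-1}\le t\le1$.

(a) Every density $p$ chosen independently of the data satisfies $\mathbb E[\hat L(p)_+\mid p]\le C\mathcal H^2(p)\log N+1/N$.

(b) Fix $R_0,\varepsilon>0$. With probability tending to one, $\hat L(p_Q)\ge\mathcal H^2(p_Q)-N^{\varepsilon-1}t^{-k/2}$ for all feasible $Q$ with $R(Q)\le R_0$.

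(c) Let $\ell\le N$, with anchors independent of the data. With probability tending to one, $\hat L(p_Q)\ge\mathcal H^2(p_Q)-C\ell^2N^{-1}\log N$ for all feasible $Q$.

*Proof.* (a) We use the inequality [Mas07, Lemma 7.23]
$$\mathrm{KL}(f\|g)\le(2+\log\|f/g\|_\infty)\,h^2(f,g). \tag{8}$$
Let $\alpha'=\alpha/\max(1,\max_S\|p^\star_S\|_\infty)$ and $q=(1-\alpha')p+\alpha'p^\star$. Then $q_S\le p_S+\alpha$, so
$$Y:=\sum_i\log\frac{p^\star_{S_i}}{q_{S_i}}(x_{i,S_i})\ge N\hat L(p).$$
By (8) and convexity of $h^2$, $\mathbb EY\le CN\mathcal H^2(p)\log N$. Also $\mathbb EY_-\le\mathbb Ee^{-Y}\le1$. This proves (a).

*A bracketing bound.* Let $r=N^{\varepsilon'}$ with $0<\varepsilon'<1/k$. With probability tending to one, all observed coordinates lie in $[-r,r]$. Suppose that $\mathcal U$ is a finite set of nonnegative tuples $(u_S)$, such that every $p$ in the class under study has some $u\in\mathcal U$ with
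$$u_S\ge p_S+\alpha\ \text{ on }[-r,r]^S,\qquad\int(u_S-p_S)_+\le N^{-2}.$$
For such a pair,
$$A(u):=\sum_S\mu(S)\int\sqrt{u_Sp_S^\star}\le1-\tfrac12\mathcal H^2(p)+1/N.$$
By Markov's inequality and a union bound, with probability at least $1-1/N$, every $u\in\mathcal U$ satisfies
$$\prod_i\sqrt{u_{S_i}/p^\star_{S_i}}\,(x_{i,S_i})\le N|\mathcal U|A(u)^N.$$
Taking logarithms gives, uniformly in $p$,
$$\hat L(p)\ge\mathcal H^2(p)-\frac{2+2\log(N|\mathcal U|)}N .$$

(b) Write $p_Q=\sum f_j^2$. Its characteristic function is, up to reflection, $\sum\mathcal Ff_j*\mathcal Ff_j$. Since $|\zeta|^2+|\xi-\zeta|^2\ge|\xi|^2/2$, Cauchy–Schwarz bounds its modulus by $R(Q)e^{-t|\xi|^2/4}$. The same bound holds for every marginal. By Fourier inversion, each derivative of order $m\ge0$ along unit directions satisfies
$$\|D^mp_{Q,S}\|_\infty\le CR(Q)\,t^{-k/2}(2m/t)^{m/2}, \tag{9}$$
with $C$ independent of $m$.

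Tile $[-r,r]^S$ by at most $C(r/\sqrt t)^k$ cubes of diameter at most $\sqrt t$. With $m=\lceil\log N\rceil$, the Taylor polynomial of degree $m-1$ on each cube has error at most $Ct^{-k/2}(2m)^{m/2}/m!=o(\alpha)$. In variables scaled by $\sqrt t$, it has at most $m^k$ coefficients, each bounded by $N^C$.

Round the coefficients so that the total error is at most $\alpha$, add $2\alpha$, and extend by zero outside the box. This gives brackets with $\log|\mathcal U|\le C(r/\sqrt t)^k\log^{k+1}N$. Choose $\varepsilon'<\varepsilon/k$.

(c) Condition on the anchors. The matrices $\rho=H^{1/2}QH^{1/2}$ have an $(\alpha/\ell)$-net in operator norm of size at most $(3\ell/\alpha)^{\ell^2}$. Neighbouring matrices satisfy $|p_Q-p_{Q'}|\le\alpha\kappa$. Use the brackets $u_S=p_{Q',S}+\alpha\kappa_S+\alpha\mathbf 1_{[-r,r]^S}$. ∎

**Lemma B.2.** Assume (i)–(iv). Let $q\in\mathcal C$ be a density and $\psi=\sqrt q$. With probability tending to one, the $\|\cdot\|_t$-distance from $e^{t\Delta}\psi$ to $E$ is at most $N^{-2}$.

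*Proof.* By duality, this distance is the supremum of $|\int u\psi|$ over functions $u$ that vanish at the anchors and have $\|u\|_t=1$. By Cauchy–Schwarz in Fourier space, the derivatives of order $m$ of such a $u$ are bounded by $C_mt^{-d/4-m/2}$.

Let $r=\lceil N^{a/(4b)}\rceil$. Tile the unit cubes of $B_r$ by cubes of side $s\asymp\sqrt t\,N^{-a/(2d)}$. There are polynomially many small cubes, and each contains at least $cN^{a/4}$ anchors in expectation. With probability tending to one, none is empty.

Local polynomial reproduction [Wen05, Theorem 3.14] and Taylor's formula give the following. If $u$ vanishes on a subset of a unit cube with fill distance $s'\le s_0(m,d)$, then $|u|\le C_m(s')^m\max_{|\nu|=m}\|\partial^\nu u\|_\infty$ on that cube. Since $\|u\|_2\le1$, we obtain
$$\Big|\int u\psi\Big|\le C_mr^{d/2}t^{-d/4}N^{-am/(2d)}+\Big(\int_{B_r^c}q\Big)^{1/2}.$$
The first term is $o(N^{-2})$ for a large fixed $m$. So is the second, because $q$ has all moments finite. ∎
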